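# Minimax rates for smoothed semivariance portfolios under bounded kurtosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferrari, Paterlini, Rigamonti and Weissensteiner (2024) show that the minimum smoothed semivariance portfolio is consistent when the number of assets is fixed. We determine its worst-case accuracy for all numbers of assets $N\ge2$ and observations $T\ge N$. Returns are iid, all portfolios have kurtosis at most $\kappa$, and the benchmark is the mean. For a sufficiently small smoothing constant, the relative excess semivariance, capped at one, is with any prescribed probability at most of order
$$\sqrt{\frac{N}{T\log(e\min\{N,T/N\})}}.$$
The bound holds under arbitrary closed convex constraints and needs no density, no bound on the weights and no uniqueness of the optimum. If the semivariance grows quadratically around the optimum with coefficient $\lambda$, the rate becomes the smaller of this quantity and $N/(\lambda T)$. Under the budget constraint alone, for $\kappa$ above an absolute constant and $0\le\lambda\le1/8$, no selection rule achieves a better rate. We also obtain the same rate, with less smoothing, for every fixed point of the iteratively reweighted algorithm.

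**Keywords** Semivariance · Smoothed semicovariance · Portfolio optimization · Minimax rate · Heavy tails

**JEL Classification** G11 · C13 · D81

# 1 Introduction

The semivariance, proposed by Markowitz (1959), measures risk through the returns that fall short of a benchmark (see Cesarone et al., 2026, for a recent treatment). In practice, minimum semivariance portfolios often lose more to estimation error than minimum variance portfolios do (Rigamonti, 2020). For the variance, the relative loss with normal returns is of order $N/T$ when $T$ is large compared with $N$ (Kempf & Memmel, 2006). Least squares retains this order under fourth-moment conditions (Oliveira, 2016). We ask what the corresponding order is for the semivariance.

Ferrari et al. (2024) introduce the smoothed semivariance (SSV) estimator. Their main result, Proposition 3.1, states that its minimizer converges in probability to the optimal portfolio as the smoothing vanishes. It assumes a fixed number of assets, four moments, a regular density, bounded weights and a well-separated optimum, and it gives no rate for the portfolio.

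Other work supplies parts of a quantitative theory. Manganelli (2007), Dentcheva et al. (2017, 2023) and Zhou and Yuan (2026) develop fixed-dimensional asymptotics for downside, composite and spectral risk criteria. Krätschmer (2023) gives finite-sample upper bounds for sample average approximation under semideviations, and Oliveira and Thompson (2023) treat heavy-tailed stochastic programs. Bartl and Mendelson (2022) obtain optimal rates, with exponential confidence, through a tournament procedure. Their main theorem requires a twice differentiable loss, a nondegenerate Hessian and $T$ at least of order $N\log N$. For linear objectives and normal data, Yang and Yuan (2026) show that the minimax regret is of the order of the Gaussian width of the feasible set divided by $\sqrt T$. To our knowledge, the minimax rate for the semivariance has not been determined.

In this work, we determine that rate for iid returns with bounded kurtosis and the mean as benchmark, and we show that the minimum SSV portfolio attains it. Without curvature, the rate is slower than $N/T$. It is nevertheless faster, by an unbounded factor, than the order $\sqrt{N/T}$ suggested by uniform convergence. A portfolio can be changed at almost no cost in semivariance only if the change rarely turns a gain into a loss. We prove that, with four moments alone, the set of such changes has a Gaussian width smaller than that of the unit ball by a logarithmic factor. A matching lower bound shows that this factor is exact.

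Section 2 gives the setup and a uniform inequality for the sample semivariance. Section 3 presents the upper and lower bounds and treats the reweighted algorithm. Section 4 concludes. All proofs are in Appendix A.

# 2 Methodology

## 2.1 Background and setup

Let $X\in\mathbb R^N$ be a vector of returns with mean $\eta$ and covariance matrix $\Sigma$. Write $z_-=\max\{-z,0\}$ and $z_+=\max\{z,0\}$. The variance and semivariance of a portfolio $w$ are
$$\sigma^2(w)=w^\top\Sigma w,\qquad \sigma_s^2(w)=E\big[(w^\top(X-\eta))_-^2\big].$$
The feasible set $W$ is a nonempty closed convex subset of $\{w:\mathbf 1^\top w=1\}$. Throughout, $T\ge N\ge2$. Our distributional assumption is the following.

**(K)** The observations $X_1,\dots,X_T$ are iid copies of $X$, the matrix $\Sigma$ is positive definite, and $E[(w^\top(X-\eta))^4]\le\kappa\,\sigma^4(w)$ for all $w\in\mathbb R^N$.

Every law with four moments and nonsingular covariance satisfies (K) for some $\kappa$. For $Y=w^\top(X-\eta)$, Hölder's inequality gives $E|Y|\ge\sigma(w)/\sqrt\kappa$. Since $EY_-=E|Y|/2$,
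$$\sigma_s^2(w)\ge\sigma^2(w)/(4\kappa).\tag{1}$$
Hence $\sigma_s^2$ attains a positive minimum $\sigma_*^2$ on $W$. We fix a minimizer $w^*$ and measure accuracy by the relative excess semivariance
$$\mathcal E(w)=\sigma_s^2(w)/\sigma_*^2-1.$$
Curvature is described by a number $\lambda\in[0,1]$.

**(G)** For all $w\in W$, $\ \sigma_s^2(w)-\sigma_*^2\ge\lambda\,\sigma^2(w-w^*)$.

Condition (G) always holds with $\lambda=0$, so it imposes no restriction. For returns symmetric about their mean, it holds with $\lambda=1/2$. With the convention $1/0=\infty$, define
$$\Lambda=\log\big(e\min\{N,T/N\}\big),\qquad r=\min\left\{\frac{N}{\lambda T},\ \sqrt{\frac{N}{T\Lambda}}\right\}.\tag{2}$$

## 2.2 The smoothed semivariance estimator

Let $z_t(w)=w^\top(X_t-\bar X)$. The SSV estimator of Ferrari et al. (2024) is
$$\hat\sigma_s^2(w,\theta)=\frac1T\sum_{t=1}^Tz_t(w)^2\,\pi(z_t(w);\theta),$$
where $\pi(z;\theta)=1-F(z/\theta)$ for $\theta>0$ and $\pi(z;0)=I(z<0)$. The sample semivariance is $\hat\sigma_s^2(w)=\hat\sigma_s^2(w,0)$.

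We allow any distribution function $F$ with $\int x^2\,dF\le1$, such as the standard normal one. Subject to this bound, $F$ may depend on $w$ and on the data. A bound $\nu^2$ in place of $1$ only replaces $\theta$ by $\nu\theta$ below. On bounded sets of weights, this covers the choice of $F$ as the law of the centered portfolio return.

Chebyshev's inequality gives $|\pi(z;\theta)-I(z<0)|\le\min\{1,\theta^2/z^2\}$ for $z\neq0$. Therefore, for every sample,
$$\sup_w|\hat\sigma_s^2(w,\theta)-\hat\sigma_s^2(w)|\le\theta^2.\tag{3}$$
We use (3) in place of the approximation result in Ferrari et al. (2024, Proposition 2.1). The remaining task is to relate performance in and out of sample, which the next proposition does for all feasible portfolios at once.

**Proposition 2.1** *Assume (K) and (G), and let $0<\delta<1$. There is a constant $C$, depending only on $\kappa$ and $\delta$, such that with probability at least $1-\delta$,*
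$$\min\{1,\mathcal E(w)\}\le C\left(r+\frac{[\hat\sigma_s^2(w)-\hat\sigma_s^2(w^*)]_+}{\sigma_*^2}\right)\qquad\text{for all }w\in W.$$

# 3 Optimal portfolio selection

A minimum SSV portfolio $\hat w_\theta$ is any minimizer of $\hat\sigma_s^2(\cdot,\theta)$ over $W$. Our main result consists of the following two propositions.

**Proposition 3.1** *Assume (K) and (G), and let $0<\delta<1$. With probability at least $1-\delta$, for every $\theta\ge0$ and every minimum SSV portfolio,*
$$\min\{1,\mathcal E(\hat w_\theta)\}\le C\left(r+\frac{\theta^2}{\sigma_*^2}\right),$$
*where $C$ depends only on $\kappa$ and $\delta$.*

The bound is simultaneous in $\theta$, so the smoothing constant may be chosen from the data. Since $r\ge N/T$, every $\theta\le\sigma_*\sqrt{N/T}$, including $\theta=0$, gives the rate $r$ without knowledge of $\lambda$. The constant does not involve the eigenvalues of $\Sigma$ or the size of the weights.

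The next proposition shows that neither shrinkage nor any other procedure improves this rate in the worst case.

**Proposition 3.2** *There are absolute constants $\kappa_0$ and $c>0$ with the following property. Let $T\ge N\ge2$, $0\le\lambda\le1/8$ and $W=\{w:\mathbf 1^\top w=1\}$. For every possibly randomized rule $\hat w=\hat w(X_1,\dots,X_T)\in W$, there is a law satisfying (K) with $\kappa=\kappa_0$ and (G) with this $\lambda$, under which*
$$P\big(\mathcal E(\hat w)\ge c\,r\big)\ge1/4.$$
*The law can be taken to be a finite mixture of nondegenerate normal distributions.*

Thus $r$ is the minimax rate in probability for $\kappa\ge\kappa_0$, $\lambda\le1/8$ and the budget constraint. For $\lambda=0$ it has two regimes:
$$r\asymp\sqrt{\frac{N}{T\log(eT/N)}}\quad(N\le T\le N^2),\qquad r\asymp\sqrt{\frac{N}{T\log N}}\quad(T\ge N^2).$$
In the laws used for the lower bound, the assets move almost identically in bad periods and disperse in good periods. Upside dispersion then produces little curvature, but it still adds noise to the estimated benchmark.

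The following corollary contains the consistency statement of Ferrari et al. (2024).

**Corollary 3.3**

*(a) If (K) holds with fixed $\kappa$, $N/T\to0$ and $\theta_T/\sigma_*\to0$, then $\mathcal E(\hat w_{\theta_T})\to0$ in probability. For $\kappa\ge\kappa_0$ and the budget constraint alone, no rule achieves this uniformly over (K) unless $N/T\to0$.*

*(b) Fix $N$, $W$ and a law with four moments and nonsingular covariance, and let $\theta_T\to0$. If $w^*$ is unique, then $\hat w_{\theta_T}\to w^*$ in probability. If $w^\top X$ has no atoms for every $w\ne0$, then $w^*$ is unique and $\|\hat w_{\theta_T}-w^*\|=O_p(T^{-1/2}+\theta_T)$.*

## 3.1 Iteratively reweighted algorithm

Algorithm 1 of Ferrari et al. (2024) alternates between computing the weights $\pi(z_t(w);\theta)$ and solving a weighted minimum variance problem. A fixed point is a portfolio
$$\tilde w_\theta\in\arg\min_{w\in W}\ \frac1T\sum_{t=1}^Tz_t(w)^2\,\pi(z_t(\tilde w_\theta);\theta).\tag{4}$$
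The smoothing weights are frozen in (4), so a fixed point need not minimize the SSV. It still obeys a similar bound.

**Proposition 3.4** *Assume (K) and (G), and let $0<\delta<1$. With probability at least $1-\delta$, for every $\theta\ge0$ and every fixed point (4),*
$$\min\{1,\mathcal E(\tilde w_\theta)\}\le C\left(r+\frac{\theta}{\sigma_*}\right),$$
*where $C$ depends only on $\kappa$ and $\delta$.*

In particular, every fixed point attains the rate $r$ when $\theta\le\sigma_*N/T$. We make no claim about the convergence of the iteration itself.

# 4 Conclusions

For iid returns with bounded kurtosis and the mean as benchmark, the minimum SSV portfolio with a small smoothing constant attains the rate (2). In the setting of Proposition 3.2, this rate cannot be improved. The worst-case difficulty of semivariance optimization is therefore a property of the problem and not of a particular estimator.

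Several questions remain open. We have not optimized the dependence on $\kappa$, $\delta$ or $\theta$. Particular constraints, such as a ban on short sales, may permit faster rates. Fixed benchmarks and dependent returns require separate analysis.

# Appendix A: Proof of Propositions

## Notation and standard tools

We write $\|\cdot\|$ for the Euclidean norm, $Pf$ for an expectation and $P_Tf$ for a sample average. The vector $\Gamma$ is standard normal, and $\chi_1,\dots,\chi_T$ are independent random signs. A prime denotes an independent copy. For a compact set $K\ni0$, put $h(x)=\sup_{v\in K}v^\top x$. Unless stated otherwise, constants $C$ depend only on $\kappa$.

We use symmetrization, the Rademacher contraction principle and the following facts (Ledoux & Talagrand, 1991; Boucheron et al., 2013).

* *Sudakov's inequality.* The set $K$ contains a $t$-net of log-cardinality at most $C(Eh(\Gamma))^2/t^2$.
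* *Bousquet's inequality.* Let $G=\sup_f(P-P_T)f$, over a separable class of $[0,1]$-valued functions with variances at most $\varsigma^2$. Then $G\le2EG+\sqrt{2\varsigma^2y/T}+4y/(3T)$ with probability at least $1-e^{-y}$.
* *Concentration.* A $1$-Lipschitz function of $\Gamma$ has variance at most one, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. On the unit sphere of $\mathbb R^d$ with the uniform law, the corresponding tail bound is $2e^{-cdt^2}$.
* *Half-spaces.* For $n$ iid points in $\mathbb R^d$, the expected largest difference between the empirical and true probabilities of a half-space is at most $C\sqrt{d/n}$.

Let $L_x=\exp(x^\top\Gamma-\|x\|^2/2)$, so that $Eg(\Gamma+x)=E[g(\Gamma)L_x]$. In the Hermite expansion $L_x=\sum_{k\ge0}L_x^{(k)}$, the term $L_x^{(k)}$ is a homogeneous polynomial of degree $k$ in $x$, with $L_x^{(0)}=1$ and $L_x^{(1)}=x^\top\Gamma$. Moreover,
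$$E\big[L_x^{(j)}L_y^{(k)}\big]=I(j=k)\,(x^\top y)^k/k!.\tag{A1}$$

Put $U=\Sigma^{-1/2}(X-\eta)$. By (K) and the Cauchy–Schwarz inequality,
$$E(v^\top U)^4\le\kappa\|v\|^4,\qquad E\|U\|^4\le\kappa N^2,\qquad E(U^\top U')^4\le\kappa^2N^2.\tag{A2}$$

## Two Gaussian lemmas

The first lemma produces the logarithm in (2). Related width bounds for polars of centroid bodies are known under log-concavity (e.g. Giannopoulos & Milman, 2014). Here we have only four moments and a one-sided constraint.

**Lemma A.1** *Let $0<p\le\frac14\log(eN)$, let $K$ lie in the centered ball of radius $\rho$, and let $Z$ be an integrable function of $U$. Suppose that each $v\in K$ satisfies $-v^\top U\le|Z|+b_v$ for a function $b_v$ of $U$ with $Eb_v^2\le\epsilon$. Then*
$$Eh(\Gamma)\le C\sqrt{N/p}\,\big(E|Z|+\rho+\sqrt\epsilon\,e^{p/2}\big).$$

*Proof.* Let $D=\{\|U\|^2\le2\kappa N\}$ and $a^2=p/(2\kappa N)$. For a unit vector $v$, (A2) gives
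$$E[(v^\top U)^2I_{D^c}]\le\frac{E[(v^\top U)^2\|U\|^2]}{2\kappa N}\le\frac12.$$
Thus $\Sigma_D=E[UU^\top I_D]\succeq\mathbf I/2$. Integrating over $U$ only, write
$$E_U[UI_DL_{aU}]=E[UI_D]+a\Sigma_D\Gamma+R,$$
where $\|E[UI_D]\|\le1$. By (A1) and (A2),
$$E\|R\|^2=E\Big[I_DI_{D'}\,U^\top U'\big(e^{a^2U^\top U'}-1-a^2U^\top U'\big)\Big]\le\frac{a^4e^p}{2}E|U^\top U'|^3\le\frac{p^2e^p}{8\sqrt{\kappa N}}\le C.$$
Since $L_{aU}\ge0$, every $v\in K$ satisfies
$$-v^\top E_U[UI_DL_{aU}]\le E_U[|Z|L_{aU}]+\sqrt\epsilon\,\big(E_U[I_DL_{aU}^2]\big)^{1/2}.$$
The right side does not depend on $v$, and its expectation is at most $E|Z|+\sqrt\epsilon e^{p/2}$. Hence
$$a\,Eh(-\Sigma_D\Gamma)\le E|Z|+\sqrt\epsilon e^{p/2}+C\rho.$$
Finally, $-\Sigma_D\Gamma$ is distributed as $\Gamma/2$ plus an independent centered normal vector. Jensen's inequality gives $Eh(-\Sigma_D\Gamma)\ge Eh(\Gamma)/2$. ∎

Under four moments, Rademacher averages can be much larger than Gaussian widths (Bartl & Mendelson, 2025). The second lemma gives a comparison with an additive error. It uses Lindeberg's replacement method, and its second-moment calculation is in the spirit of Zhai (2018).

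**Lemma A.2** *Let $K$ lie in the centered ball of radius $\rho$. Let $\xi,\xi_1,\dots,\xi_T$ be iid symmetric vectors in $\mathbb R^N$ with $\|\xi\|^2\le p$ and covariance $\Xi\preceq\mathbf I/T$. Then*
$$Eh\Big(\sum_t\xi_t\Big)\le2Eh(\Gamma)+\rho\Big(Te^{p/2}\big[E(\xi^\top\xi')^4\big]^{1/2}+3\Big).$$

*Proof.* Let $\gamma\sim\mathcal N(0,\Xi)$. For $\zeta\in\{\xi,\gamma\}$, we have $E_\zeta\|L_\zeta\|_{L^2}=Ee^{\|\zeta\|^2/2}<\infty$, so $E_\zeta L_\zeta$ is a square integrable function of $\Gamma$. Its Hermite components of order at most three are the same for $\xi$ and $\gamma$, because their first three moments agree. By (A1), the remaining components have total squared norm
$$R(\zeta)^2=\sum_{k\ge4}E(\zeta^\top\zeta')^k/k!.$$
These components have mean zero, and $h(y+\Gamma)$ has variance at most $\rho^2$. Therefore, for every $y$,
$$|Eh(y+\Gamma+\xi)-Eh(y+\Gamma+\gamma)|\le\rho\,\big(R(\xi)+R(\gamma)\big).\tag{A3}$$

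We have $R(\xi)^2\le e^pE(\xi^\top\xi')^4$. All terms of the series for $R(\gamma)^2$ are nonnegative, so with $s=T/\sqrt{2N}\ge1$,
$$R(\gamma)^2\le s^{-4}Ee^{s\gamma^\top\gamma'}=s^{-4}\det(\mathbf I-s^2\Xi^2)^{-1/2}\le\frac{4N^2}{T^4}\Big(1-\frac1{2N}\Big)^{-N/2}\le\frac{9}{T^2}.$$
By Jensen's inequality, $Eh(\sum_t\xi_t)\le Eh(\Gamma+\sum_t\xi_t)$. Use (A3) to replace the summands one at a time by independent copies $\gamma_t$ of $\gamma$. Since $T\Xi\preceq\mathbf I$, we have $Eh(\Gamma+\sum_t\gamma_t)\le2Eh(\Gamma)$, which proves the claim. ∎

## Proof of Proposition 2.1

We split the excess loss into a linear term and a nonnegative remainder, as in Mendelson (2018) and Carmon et al. (2024).

**Step 1: decomposition.** Rescale the returns so that $\sigma_*=1$. Parametrize feasible portfolios by $v=\Sigma^{1/2}(w-w^*)$, and set
$$Z=w^{*\top}(X-\eta),\qquad V=v^\top U,\qquad\Delta(v)=\mathcal E(w),\qquad\hat\Delta(v)=\hat\sigma_s^2(w)-\hat\sigma_s^2(w^*).$$
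Both $\Delta$ and $\hat\Delta$ are convex and vanish at zero. By (1) and (K), $EZ^4\le16\kappa^3$.

Let $\ell(z)=z_-^2$, with derivative $\dot\ell(z)=-2z_-$. Direct calculation gives
$$B_v:=\ell(Z+V)-\ell(Z)-\dot\ell(Z)V=\big((Z+V)_--Z_-\big)^2+2Z_-(Z+V)_+.\tag{A4}$$
Put $b_v=\sqrt{B_v}$. It follows that
$$|\dot\ell(Z+V)-\dot\ell(Z)|\le2b_v,\qquad -V\le Z+(Z+V)_-\le|Z|+b_v.\tag{A5}$$
The first inequality bounds $|\partial B_v/\partial V|$ by $2\sqrt{B_v}$. Thus $b_v$ is $1$-Lipschitz in $V$, and $b_v\le|V|$. Optimality of $w^*$ gives, for feasible $v$,
$$\Delta(v)=P[\dot\ell(Z)V]+PB_v,\qquad P[\dot\ell(Z)V]\ge0.\tag{A6}$$

**Step 2: localization.** Fix $A\ge1$. We treat the two terms of $r$ together, using two choices of parameters.

*Flat case.* Put
$$p=\Lambda/4,\qquad\tau=\sqrt{N/(pT)},\qquad\rho=5\sqrt\kappa,\qquad\Omega=\{\|U\|^2\le N/\tau,\ Z^2\le1/\tau\}.$$

*Curved case* ($\lambda>0$). Put $\tau=\sqrt{N/T}$ and $\rho=\min\{5\sqrt\kappa,A\tau/\lambda\}$, and let $\Omega$ be the whole space.

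In either case, set
$$\epsilon=A\rho\tau,\qquad K=\{v\text{ feasible}:\Delta(v)\le\epsilon\},$$
and suppose that $\epsilon\le1$. Then $T^{-1/2}\le\tau\le\min\{1,\rho\}$, and Markov's inequality gives $P(\Omega^c)\le C\tau^2$. By (A6), $PB_v\le\epsilon$ on $K$.

The set $K$ lies in the ball of radius $\rho$. Indeed, (1) gives $\|v\|\le(2+2\sqrt2)\sqrt\kappa$ on $K$. When $\rho=A\tau/\lambda$, condition (G) gives $\lambda\|v\|^2\le\epsilon=\lambda\rho^2$.

For a function $f$ of $U$, define $[f]=\max\{\|f\|_{L^4},\sqrt\tau\|fI_\Omega\|_\infty\}$ in the flat case and $[f]=\|f\|_{L^4}$ in the curved case. We claim that
$$Eh(\Gamma)\le CA^{1/4}\rho\tau\sqrt T,\qquad E\sup_{v\in K}|P_T(\chi fI_\Omega V)|\le CA^{1/4}\rho\tau\,[f].\tag{A7}$$
In the curved case, this follows from $h(x)\le\rho\|x\|$ and $E[f^2\|U\|^2]\le\sqrt\kappa N\|f\|_{L^4}^2$.

In the flat case, Lemma A.1 applies by (A5). It gives the first bound because
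$$\sqrt\epsilon\,e^{p/2}\le\epsilon^{1/4}(eT/N)^{1/8}\le CA^{1/4}.$$
For the second bound, normalize $[f]=1$ and take $\xi=\kappa^{-1/4}T^{-1/2}\chi fI_\Omega U$. Its covariance is at most $\mathbf I/T$, and
$$\|\xi\|^2\le\frac{N}{T\tau^2}=p,\qquad E(\xi^\top\xi')^4\le\frac{N^2}{T^4\tau^4}=\frac{p^2}{T^2}.$$
The additive term in Lemma A.2 is at most $\rho(pe^{p/2}+3)\le C\rho\sqrt{N/p}$, since $p\le\frac14\log(eN)$. The absolute value in (A7) costs a factor of two, by symmetry and because $0\in K$. This proves (A7).

**Step 3: the remainder.** We show that
$$J_1:=\sup_{v\in K}\big[PB_v-22P_T(I_\Omega B_v)\big]\quad\text{satisfies}\quad EJ_1\le CA^{3/4}\rho\tau.\tag{A8}$$
Fix $s\in\{1,1/2,1/4,\dots\}$ and put $M=M_s=s\rho/\sqrt\tau$. By Sudakov's inequality and (A7), $K$ has a $\rho s^{2/3}$-net $\mathcal N_s\subset K$ with
$$H:=\log(e|\mathcal N_s|)\le CA^{1/2}T\tau^2s^{-4/3}.$$
Let $\phi(b)=\min\{(b/M-1)_+,1\}$. For $u\in\mathcal N_s$, define
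$$D_u=\Omega\cap\{b_u>M\},\qquad G_u=\sup_{v\in K}(P-P_T)[I_{D_u}\phi(b_v)].$$
We have $P(D_u)\le\epsilon/M^2$. Symmetrization, contraction and (A7) with $f=I_{D_u}$ give
$$M^2EG_u\le CA^{1/4}\rho\tau\max\{(\epsilon M^2)^{1/4},M\sqrt\tau\}\le CA^{1/2}\rho\tau s^{1/2}.$$
Bousquet's inequality, a union bound and integration of the tail then yield
$$M^2E\max_{u\in\mathcal N_s}G_u\le C\Big(A^{1/2}\rho\tau s^{1/2}+M\sqrt{\epsilon H/T}+M^2H/T\Big)\le CA^{3/4}\rho\tau s^{1/3}.\tag{A9}$$

Given $v\in K$, let $u$ be a nearest point of the net. If $b_v\ge2M$ and $b_u\le M$, then $|(v-u)^\top U|\ge M$. By (A2), this event has probability at most $\kappa\rho^4s^{8/3}/M^4$. Since $I(b\ge2M)\le\phi(b)\le I(b>M)$, we obtain
$$M^2P[I_\Omega I(b_v\ge2M)]\le M^2P_T[I_\Omega I(b_v>M)]+M^2\max_{u\in\mathcal N_s}G_u+\kappa\rho^2\tau s^{2/3}.$$
Sum this inequality over $s$, using
$$\sum_sM_s^2I(b\ge2M_s)\ge\frac{b^2}{16}I(b\le4M_1),\qquad\sum_sM_s^2I(b>M_s)\le\frac43b^2.$$
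By (A9), $P[I_\Omega B_vI(b_v\le4M_1)]$ is at most $\frac{64}{3}P_T(I_\Omega B_v)$ plus a variable that does not depend on $v$ and has expectation at most $CA^{3/4}\rho\tau$. The rest of $PB_v$ is at most
$$\frac{EV^4}{16M_1^2}+(EV^4)^{1/2}P(\Omega^c)^{1/2}\le C\rho^2\tau\le C\rho\tau.$$
This proves (A8).

**Step 4: the linear term and the sample mean.** Let $\bar Z$, $\bar V$ and $\bar U$ denote sample means. Define
$$J_2=\sup_{v\in K}|(P_T-P)[I_\Omega\dot\ell(Z)V]|,\qquad J_3=\sup_{v\in K}|\bar V|,$$
$$J_4=\bar Z^2,\qquad J_5=P_T(I_{\Omega^c}Z^2),\qquad J_6=P_T|Z|.$$
Clearly $EJ_6\le C$. Each of $J_2,\dots,J_5$ has expectation at most $CA^{1/4}\rho\tau$, for the following reasons.

* For $J_2$, use symmetrization and (A7), noting that $[\dot\ell(Z)]\le C$.
* For $J_3$, write $\bar U=(P_T-P)(I_\Omega U)+(P_T-P)(I_{\Omega^c}U)$. The first part is controlled by (A7) with $f=1$. The second occurs only in the flat case. Its expected squared norm is at most $CN\tau/T\le C\tau^2$, because $p\le T/N$.
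* We have $EJ_4\le4\kappa/T\le C\rho\tau$.
* The variable $J_5$ vanishes in the curved case. In the flat case, $EJ_5\le C\tau\le C\rho\tau$.

Now $\hat\Delta(v)=P_Tg_v$, where $g_v=\ell(Z+V-m)-\ell(Z-\bar Z)$ and $m=\bar Z+\bar V$. Convexity, (A5) and $2b_v|m|\le B_v/2+2m^2$ give
$$\ell(Z+V-m)\ge\ell(Z+V)-\dot\ell(Z+V)m\ge\ell(Z)+\dot\ell(Z)(V-m)+B_v/2-2m^2.$$
Also, $\ell(Z-\bar Z)\le\ell(Z)-\dot\ell(Z)\bar Z+\bar Z^2$. Hence
$$g_v\ge\dot\ell(Z)(V-\bar V)+B_v/2-4\bar V^2-5\bar Z^2.$$
Use this bound on $\Omega$, and use $g_v\ge-2Z^2-2\bar Z^2$ on $\Omega^c$. Hölder's inequality gives $|P[I_{\Omega^c}\dot\ell(Z)V]|\le C\rho\tau$. Together with (A6), these bounds show that every $v\in K$ satisfies
$$\hat\Delta(v)\ge\frac{\Delta(v)}{44}-\Big(\frac{J_1}{44}+J_2+2J_3J_6+4J_3^2+5J_4+2J_5+C\rho\tau\Big).$$

The six variables $J_i$ are nonnegative. With probability at least $1-6A^{-1/8}$, each is at most $A^{1/8}$ times the stated bound on its expectation. Since $\rho\tau\le1$, the bracket is then at most $CA^{7/8}\rho\tau=CA^{-1/8}\epsilon$. For $A$ above a constant depending only on $\kappa$, we conclude that on this event
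$$\hat\Delta(v)\ge\epsilon/88\quad\text{for every feasible }v\text{ with }\Delta(v)\ge\epsilon.\tag{A10}$$
This is immediate when $\Delta(v)=\epsilon$. The general case follows from convexity of $\hat\Delta$ along the segment from $0$ to $v$.

**Step 5: all levels.** Choose the case corresponding to the smaller term of $r$. Put $A_j=2^jA_0$, with $A_0=A_0(\kappa,\delta)$ so large that (A10) applies and $\sum_{j\ge0}6A_j^{-1/8}\le\delta$. The associated levels satisfy $\epsilon_0\le CA_0^2r$ and $2\epsilon_j\le\epsilon_{j+1}\le4\epsilon_j$.

With probability at least $1-\delta$, (A10) holds at every level $\epsilon_j\le1$. If $\min\{1,\Delta(v)\}>\epsilon_0$, take the largest $j$ with $\epsilon_j\le\min\{1,\Delta(v)\}$. Then $\min\{1,\Delta(v)\}\le4\epsilon_j\le352\,\hat\Delta(v)$. ∎

## Proof of Proposition 3.1

By (3) and the definition of $\hat w_\theta$, we have $\hat\sigma_s^2(\hat w_\theta)\le\hat\sigma_s^2(w^*)+2\theta^2$. Apply Proposition 2.1. ∎

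## Proof of Proposition 3.2

In this proof, $c$ and $C$ are absolute constants that do not depend on a small absolute constant $\alpha\le1/3$, which is chosen last. Put
$$d=N-1,\qquad q=4\lambda,\qquad\beta=\alpha^2\sqrt{d/T},\qquad\rho=\alpha\min\{\Lambda^{-1/2},\beta/q\}.$$
Then $q\le1/2$, $\beta\le1/8$ and $\beta\rho\ge c\alpha^5r$.

**Step 1: a nearly normal law with few atoms.** There is a symmetric law $Q$ on $\mathbb R^d$, with at most $Cd^4$ atoms, all of norm at most $C\sqrt d$, such that for $\xi\sim Q$, every unit vector $\omega$ and every $t$,
$$\tfrac34\le E(\omega^\top\xi)^2\le\tfrac54,\qquad E(\omega^\top\xi)^4\le4,\qquad Q(\omega^\top\xi\le-t)\ge\Phi(-t)-1/d.\tag{A11}$$
Here $\Phi$ is the standard normal distribution function.

To see this, draw $n=C_0d^4$ standard normal vectors and take the uniform law on these vectors and their negatives. The errors in its second and fourth moment tensors have expected squared Hilbert–Schmidt norms at most $3d^2/n$ and $105d^4/n$. The expected half-space discrepancy is at most $C\sqrt{d/n}$. With probability at least $0.9$, all norms are at most $\sqrt d+\sqrt{2\log(10n)}$. For a large absolute integer $C_0$, Markov's inequality shows that all requirements hold together with positive probability.

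**Step 2: the family of laws.** Let $\psi(x)=\max\{-1,\min\{x,1\}\}$. For a unit vector $\omega$, define
$$Q_\omega(dx)=(1+\beta\psi(\omega^\top x))\,Q(dx),\qquad m_\omega=E_Q[\xi\,\psi(\omega^\top\xi)].$$
The probability law $Q_\omega$ has mean $\beta m_\omega$. By (A11), the map $\omega\mapsto m_\omega$ is odd and $\frac54$-Lipschitz, and $\|m_\omega\|\le\frac54$. Since $x\psi(x)\ge|x|-1/4$, Hölder's inequality gives
$$\omega^\top m_\omega\ge\tfrac12(3/4)^{3/2}-\tfrac14\ge\tfrac1{14}.$$

Let $Y=(Y_0,\dots,Y_d)$ be drawn as follows:

* with probability $(1-q)/2$, $Y=(-1,0)$;
* with probability $(1-q)/2$, $Y=(1,\xi)$ with $\xi\sim Q_\omega$;
* with probability $q$, $Y\sim\mathcal N\big((0,\beta m_\omega/2),\mathbf I\big)$.

Then $EY=(0,\beta m_\omega/2)$. Set $X=(Y_0,Y_0+Y_1,\dots,Y_0+Y_d)^\top$. Feasible portfolios correspond bijectively to vectors $v\in\mathbb R^d$ and have returns $Y_0+\sum_jv_jY_j$. With $a=\beta v^\top m_\omega/2$, the semivariance is
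$$R_\omega(v)=\frac{1-q}2\Big[(1+a)_+^2+E_{Q_\omega}(1-a+v^\top\xi)_-^2\Big]+\frac q2(1+\|v\|^2).\tag{A12}$$

Conditionally on the discrete part of the mixture, the linear form with coefficients $(v_0,v)$ has variance $(v_0+a)^2+\frac12\operatorname{var}_{Q_\omega}(v^\top\xi)$. Hence $\frac14\mathbf I\preceq\operatorname{cov}(Y)\preceq\frac74\mathbf I$. By (A11), fourth moments of unit linear forms are bounded, so (K) holds with an absolute $\kappa_0$.

The first term of (A12) is convex. Therefore, at a minimizer $v^*$,
$$R_\omega(v)-R_\omega(v^*)\ge\tfrac q2\|v-v^*\|^2.$$
Since $\operatorname{cov}(Y)\preceq2\mathbf I$, condition (G) holds with coefficient $q/4=\lambda$.

**Step 3: knowing $\omega$ gives a gain.** Let $\omega$ be uniform on the sphere, and put $t(\omega)=E_Q(1-\rho\,\omega^\top\xi)_-^2$. Call $\omega$ *good* if $t(\omega)\le\beta\rho/1000$. Each atom $x$ of $Q$ satisfies $P(\omega^\top x>y)\le2e^{-cy^2}$ for $y>0$.

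If $T\le N^2$, then $\beta\ge c\alpha^2e^{-\Lambda/2}$, and
$$Et(\omega)\le C\rho^2e^{-c/\rho^2}\le\beta\rho\cdot C\alpha^{-1}e^{\Lambda/2-c\Lambda/\alpha^2}.$$
If $T>N^2$, then $\Lambda=\log(eN)$, and a union bound over the atoms gives
$$P(t(\omega)>0)\le Cd^4e^{-c\Lambda/\alpha^2}.$$
Since $\Lambda\ge1$, in both cases $\omega$ is good with probability at least $19/20$ once $\alpha$ is small.

At $v=-\rho\omega$, we have $-1\le a\le-\beta\rho/28$. Also $q\rho^2\le\alpha\beta\rho$. For good $\omega$ and small $\alpha$, (A12) therefore gives
$$\min_vR_\omega(v)\le\frac12-\frac{\beta\rho}{112}+t(\omega)+\frac{\alpha\beta\rho}2\le\frac12-\frac{\beta\rho}{200}.\tag{A13}$$

**Step 4: a comparable gain requires correlation with $m_\omega$.** Suppose that
$$R_\omega(v)\le\frac12-\frac{\beta\rho}{400}.\tag{A14}$$
By (1), $\|v\|\le C$, so $|a|\le\beta\|v\|\le1$ for small $\alpha$. Using $(1+a)_+^2\ge1+2a$ in (A12), we get
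$$\beta\|v\|\ge-a\ge\frac{\beta\rho}{400}+\frac14E_{Q_\omega}(1-a+v^\top\xi)_-^2+\frac q2\|v\|^2.\tag{A15}$$
In particular, $0<\|v\|\le2\beta/q$.

The expectation in (A15) is at least $Q(v^\top\xi\le-3)/2$. Thus (A11) implies
$$\Phi(-3/\|v\|)\le C\beta+1/d\le Ce^{-\Lambda/2}.$$
Since $\Phi(-y)\ge ce^{-y^2}$ and $\|v\|\le C$, it follows that $\Lambda\|v\|^2\le C$. The two bounds on $\|v\|$ give $\|v\|\le C\rho/\alpha$. Returning to (A15), we conclude that (A14) implies
$$v\ne0\quad\text{and}\quad-v^\top m_\omega\ge c\alpha\|v\|.\tag{A16}$$

**Step 5: the sample does not reveal this correlation.** Let $\hat v$ correspond to the given rule, and let $S$ be the event that $\hat v$ satisfies (A16). Let $\mathbb P$ be the joint law of the uniform $\omega$, the sample and any randomization. Let $\mathbb P_0$ be the same law with the sample generated using $\beta=0$.

Under $\mathbb P_0$, the vector $\hat v$ is independent of $\omega$. Oddness of $m_\omega$ and concentration on the sphere give
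$$\mathbb P_0(S)\le\min\{1/2,\ 2e^{-c\alpha^2d}\}.$$
Each component of the mixture has Kullback–Leibler divergence at most $\beta^2$ from its counterpart with $\beta=0$. By convexity and independence,
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le T\beta^2=\alpha^4d.$$
If $\mathbb P(S)\ge2/3$, Pinsker's inequality and the bound $\mathrm{KL}\ge\mathbb P(S)\log(1/\mathbb P_0(S))-\log2$ would give
$$\alpha^4d\ge\max\{1/18,\ c\alpha^2d-2\log2\}\ge c'\alpha^2d,$$
with $c'>0$ absolute. This is impossible for small $\alpha$.

Thus, with probability at least $1/3-1/20>1/4$, the vector $\omega$ is good and $\hat v$ violates (A14). On this event, (A13) gives $\mathcal E(\hat w)\ge\beta\rho/200$. Averaging shows that the same probability bound holds for some fixed $\omega$.

**Step 6: smooth densities.** Replace $Y$ by $Y+\zeta\Gamma$, with $\Gamma$ independent and $0<\zeta\le1/2$. The resulting laws are finite mixtures of nondegenerate normal distributions. The verification of (K) and (G) in Step 2 still applies, since the covariance remains at most $2\mathbf I$ and the normal component remains centered at the mean.

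By the triangle inequality in $L^2$ and (1), the noise changes $R_\omega(v)^{1/2}$ by at most $\zeta(1+\|v\|^2)^{1/2}\le C\zeta R_\omega(v)^{1/2}$. All semivariances therefore change by a factor $1+O(\zeta)$, uniformly in $v$ and $\omega$. A rule applied to the noisy sample is a randomized rule for the original sample, so Step 5 applies to it. Taking $\zeta$ to be a small multiple of $\beta\rho$ leaves an excess of at least $\beta\rho/400$. ∎

## Proof of Corollary 3.3

Part (a) follows from Propositions 3.1 and 3.2 with $\lambda=0$, because then $N/T\le r\le\sqrt{N/T}$.

For (b), the function $\sigma_s^2$ is continuous and, by (1), coercive. If its minimizer is unique, $\mathcal E(\hat w_{\theta_T})\to0$ forces $\hat w_{\theta_T}\to w^*$.

Now assume that there are no atoms, and use the notation of the proof of Proposition 2.1. By (1), there is $t_0$ such that $\Delta(v)\ge\|v\|^2/(32\kappa)$ whenever $\|v\|>t_0$. For feasible $v$ with $0<\|v\|\le t_0$, put $\omega=v/\|v\|$. Then (A4) and (A6) give
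$$\Delta(v)/\|v\|^2\ge E\big[\min\{(\omega^\top U)^2,Z^2/t_0^2\}\,I(Z<0)\big].$$
The right side is continuous in $\omega$. It is positive because $P(Z<0)>0$ and $\omega^\top U\ne0$ almost surely. By compactness of the sphere, (G) holds with some $\lambda>0$. Uniqueness and the stated rate follow from (G) and Proposition 3.1. ∎

## Proof of Proposition 3.4

Write $z_t=z_t(\tilde w_\theta)$, $z_t^*=z_t(w^*)$ and $\pi_t=\pi(z_t;\theta)$. The first-order condition for (4) gives $\sum_t\pi_tz_t(z_t-z_t^*)\le0$. By convexity of $\ell$ and the bound preceding (3),
$$\hat\sigma_s^2(\tilde w_\theta)-\hat\sigma_s^2(w^*)\le\frac2T\sum_t\big(I(z_t<0)-\pi_t\big)z_t(z_t-z_t^*)\le2\theta^2+\frac{2\theta}T\sum_t|z_t^*|.$$
By (1), $E|z_t^*|\le2\sqrt\kappa\,\sigma_*$. Hence $T^{-1}\sum_t|z_t^*|\le4\sqrt\kappa\,\sigma_*/\delta$ with probability at least $1-\delta/2$. Proposition 2.1, applied with $\delta/2$, proves the claim for $\theta\le\sigma_*$. For $\theta>\sigma_*$ the claim is trivial. ∎
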